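# A Short Proof of Linear Convergence for a Dynamic Event-Triggered Economic Dispatch Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dong, Mao, Perc, Du and Tang stated that their dynamic event-triggered algorithm for economic dispatch converges linearly, for scalar outputs, smooth strongly convex costs and a connected undirected network. This paper gives a short proof of that theorem, with the same step-size ranges and the same leading constant. The proof combines a contraction estimate with two exact identities. As in the original argument, two auxiliary constants must be small enough, and an example shows that they cannot be arbitrary. The proof also covers capacity limits, under which the dual function need not be strongly convex. In that case the constants depend on the initial point, and a second example shows that some such dependence is unavoidable. If the leading constant is left unspecified, the trigger bound and the rate can be chosen independently of the initial point.**

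***Index Terms*—Distributed optimization, dynamic event-triggered scheme, economic dispatch, linear convergence, primal-dual method.**

## I. Introduction

A power system with many generators must divide a given demand among them at least cost. This is the economic dispatch problem (EDP). Its dual asks the generators to agree on a single multiplier, so it can be solved by exchanges between neighbours. Dong, Mao, Perc, Du and Tang [1] proposed an algorithm in which each node broadcasts one variable, and only when an error exceeds a dynamic threshold. Their main result [1, Theorem 1] states that the algorithm converges linearly.

### A. Motivations

The proof in [1] uses eight free constants and five composite coefficients, and ends by checking that a system of matrix and scalar inequalities is feasible. Two of its steps also need repair.

- It treats the local dual functions as strongly convex. This fails for a generator with a capacity limit, whose dual gradient is constant once the limit is reached.
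- It uses $\hat{\boldsymbol\lambda}^\top L\hat{\boldsymbol\lambda}=\|U\hat{\boldsymbol\lambda}\|^2$, although $U^2=\gamma\beta^2L$.

A shorter argument that avoids both steps is therefore useful.

### B. Literature Review

First, consider algorithms that communicate at every step. The quadratic energy used in [1] comes from the analysis of EXTRA [2]. Alghunaim and Sayed [3] gave a concise proof for the primal-dual gradient method by adding two squared recursions so that the cross terms cancel. Their work is the closest to the present argument, and Lemma 3 below is their cancellation. The use of cocoercivity in an inverse-matrix norm, as in Lemma 1, appears in Li and Yan [4]. Obtaining curvature from the sum of the costs together with a consensus term goes back to [2]. Error bounds replace dual strong convexity in, for example, [5].

Second, consider event-triggered algorithms. Dynamic thresholds, and the idea of adding the threshold to a Lyapunov function, are due to Girard [6]. Recent linear convergence results for resource allocation [7], [8] concern other algorithms, whose trigger errors are bounded by prescribed summable sequences. In [1] the threshold is fed by the current disagreement, so no such bound is available in advance. We know of no proof of [1, Theorem 1] other than the original one.

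### C. Statement of Contributions

- The theorem of [1] is proved from three elementary lemmas (Theorem 1). The trigger error is placed where the identity of [3] stays exact. One term of that identity is then precisely the disagreement that feeds the threshold, and a single use of Young's inequality closes the estimate.
- For generators without limits, the rate and the admissible trigger gain are explicit (Theorem 2).
- Capacity limits are covered, with constants that depend on the initial point. A complement (Theorem 3), which is not needed for Theorem 1, removes this dependence from the trigger bound and the rate but gives no explicit leading constant.

No result from the literature is used in the proofs.

### D. Paper Organization

Sections II and III describe the problem and the algorithm. Section IV states the results, Section V gives two examples, and Section VI concludes. Appendix A contains the entire proof of the main theorem, and Appendix B proves the complement.

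## II. Preliminaries

### A. Notations

Subscripts index nodes and superscripts index time. The norm $\|\cdot\|$ is Euclidean, and $\|u\|_A^2=u^\top Au$ for $A\succeq0$. The all-ones vector is $\mathbf 1$. For $u\in\mathbb R^N$, $\bar u$ is the mean of its entries and $u_\perp=u-\bar u\mathbf 1$. We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ that depends only on the problem, the graph and the step sizes.

### B. Communication Topology

*Assumption 1:* The $N\ge2$ nodes form a connected undirected graph with a symmetric, nonnegative, doubly stochastic weight matrix $W$.

Thus $L=I-W$ is positive semidefinite, and its kernel is spanned by $\mathbf 1$. Let $\sigma$ be its largest eigenvalue and $s$ its smallest positive eigenvalue. The symbol $\lambda_{\min}(L)$ in [1] is read as $s$.

### C. Problem Formulation

As in [1], the outputs are scalar and the EDP is

$$\min\ \sum_iF_i(x_i)\quad\text{subject to}\quad\sum_ix_i=\sum_id_i,\quad x_i\in\mathcal X_i.\tag{1}$$

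*Assumption 2:* Each $\mathcal X_i$ is a nonempty closed interval, possibly unbounded. On it, $F_i$ is $\mu$-strongly convex and has an $l$-Lipschitz derivative, where $0<\mu\le l$.

*Assumption 3:* Problem (1) is feasible.

## III. Algorithm Description

### A. Problem Reformulation

Define

$$x_i(\lambda)=\arg\min_{x\in\mathcal X_i}\{F_i(x)+\lambda x\},\qquad g_i(\lambda)=d_i-x_i(\lambda),\qquad G=\sum_ig_i.$$

On the interval $J_i=-F_i'(\mathcal X_i)$, the map $x_i$ is the inverse of $-F_i'$, so the difference quotients of $g_i$ lie in $[1/l,1/\mu]$. On either side of $J_i$, the map $g_i$ is constant. Hence $g_i$ is nondecreasing and $1/\mu$-Lipschitz on $\mathbb R$.

The dual solution set is the closed interval $\Lambda=\{\lambda:G(\lambda)=0\}$. It is nonempty: a feasible point has the form $(x_i(\lambda_i))_i$, and then $G(\min_i\lambda_i)\le0\le G(\max_i\lambda_i)$.

The endpoints of the $J_i$ cut $\mathbb R$ into finitely many intervals. On each of them, $G$ is either constant or has difference quotients at least $1/l$. The second case holds immediately outside $\Lambda$, so for some $r>0$,

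$$|G(\lambda)|\ge\frac1l\min\{\operatorname{dist}(\lambda,\Lambda),\,r\}\qquad\text{for all }\lambda.\tag{2}$$

### B. Distributed Dynamic Event-Triggered Scheme

Let $\hat\lambda_i^k$ be the value last broadcast by node $i$, and set

$$e_i^k=\hat\lambda_i^k-\lambda_i^k,\qquad x_i^k=x_i(\lambda_i^k),\qquad g_i^k=g_i(\lambda_i^k),\qquad p_i^k=\frac12\sum_jW_{ij}(\hat\lambda_j^k-\hat\lambda_i^k)^2.$$

Note that $\sum_ip_i^k=\|\hat{\boldsymbol\lambda}^k\|_L^2$. The algorithm of [1] starts from $\hat{\boldsymbol\lambda}^0=\boldsymbol\lambda^0$, $z^0=0$ and $\chi_i^0>0$, and iterates

$$\boldsymbol\lambda^{k+1}=(I-\beta L)\hat{\boldsymbol\lambda}^k-\alpha\beta g^k-\gamma\beta z^k,\qquad z^{k+1}=z^k+\beta L\hat{\boldsymbol\lambda}^k,\tag{3}$$

$$\chi_i^{k+1}=(1-\tau_i)\chi_i^k-\delta_i\big(|e_i^k|^2-\eta_ip_i^{k+1}\big).\tag{4}$$

Node $i$ broadcasts at time $k\ge1$, and thereby sets $\hat\lambda_i^k=\lambda_i^k$, if

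$$\theta_i|\hat\lambda_i^{k-1}-\lambda_i^k|^2\ge\chi_i^k.\tag{5}$$

Otherwise $\hat\lambda_i^k=\hat\lambda_i^{k-1}$. Throughout, $\alpha,\beta,\gamma,\delta_i>0$, $\tau_i\in(0,1)$ and $\eta_i\ge0$.

## IV. Main Results

### A. Optimal Point

For $\lambda^*\in\Lambda$, the point $x^*=(x_i(\lambda^*))_i$ is feasible and minimizes the Lagrangian. It is therefore the unique solution of (1). The statement in [1] presupposes that $\lambda^*$ is also unique. We adopt this convention, and Remark 3 removes it from Theorems 1 and 2.

*Assumption 4:* $\Lambda=\{\lambda^*\}$.

As in [1], let $U=\sqrt\gamma\,\beta L^{1/2}$ and $b^k=U\sum_{t=0}^k\hat{\boldsymbol\lambda}^t$. The vector $g^*=(g_i(\lambda^*))_i$ is orthogonal to $\mathbf 1$, so there is a unique $b^*\perp\mathbf 1$ with $Ub^*=-\alpha\beta g^*$.

### B. Convergence Analysis

Put

$$P=I-\beta(1-\gamma\beta)L,\qquad\sigma_P=1-\beta(1-\gamma\beta)\sigma,\qquad\omega=\beta(1-2\gamma\beta),\qquad a=\alpha\beta/\mu.$$

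The proofs need only the step-size condition

$$\gamma\beta<\tfrac12,\qquad a<2\sigma_P.\tag{6}$$

It implies $\omega>0$, $a<2$ and $0\prec\sigma_PI\preceq P\preceq I$.

We measure the error of the *broadcast* values. Define

$$u^k=\hat{\boldsymbol\lambda}^k-\lambda^*\mathbf 1,\qquad v^k=b^k-b^*,\qquad h(u)_i=\alpha\beta\big(g_i(\lambda^*+u_i)-g_i(\lambda^*)\big).$$

Then $v^k\perp\mathbf 1$, and $h$ is $a$-Lipschitz. Since $\gamma\beta z^k=Ub^k-U^2\hat{\boldsymbol\lambda}^k$, iteration (3) becomes

$$u^{k+1}=w^k+e^{k+1}-Uv^k,\qquad v^{k+1}=v^k+Uu^{k+1},\qquad\text{where }w^k=Pu^k-h(u^k-e^k).\tag{7}$$

Finally, let $V^0=\|u^0\|_P^2+\|v^0\|^2$.

*Lemma 1:* Under Assumptions 1–4 and (6), the inequality

$$\|Pu-h(u)\|^2\le(1-\nu)\|u\|_P^2\qquad\text{whenever }\|u\|_P\le R\tag{8}$$

holds in each of the following cases.

1. Every $\mathcal X_i$ equals $\mathbb R$, $R=\infty$ and $\nu=\frac{\alpha\beta}{l}\big(2-\frac a{\sigma_P}\big)$.
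2. The $\mathcal X_i$ are arbitrary, $0<R<\infty$ and $\nu=c_0/(1+R)$. Here $c_0>0$ depends only on the problem, the graph and the step sizes.

*Proof:* See Appendix A. ∎

The next statement is the main theorem of [1].

*Theorem 1:* Let Assumptions 1–4 hold, and let

$$0<\gamma\le\frac\sigma4,\qquad0<\beta<\frac{\sigma-\sqrt{\sigma^2-4\sigma\gamma}}{2\sigma\gamma},\qquad0<\zeta_1<\frac2l,\qquad0<\alpha<\frac{\zeta_1\mu^2\sigma_P}{\beta}.\tag{9}$$

Fix any $\zeta_2>0$ and $\zeta_4,\zeta_8>1$, and write

$$A_3=\Big(\frac{\epsilon_1}{\gamma\beta^2s}+\frac1{\zeta_2}\Big)\frac{\zeta_4}{\zeta_4-1}+\frac1{\zeta_3},\qquad A_4=\zeta_2+\zeta_8\gamma^2\beta^4\sigma A_3,\qquad A_5=\frac{\zeta_8}{\zeta_8-1}A_3.$$

For all sufficiently small $\zeta_3,\epsilon_1>0$, the following holds. Suppose that for every $i$,

$$\begin{gathered}\eta_i\le\frac1{A_5},\qquad\frac{A_5(1-\tau_i)}{\delta_i}\le\kappa<\frac{A_5}{\delta_i},\qquad\theta_i>\max\Big\{\frac{A_4}{A_5/\delta_i-\kappa},\ \frac{\delta_i}{1-\tau_i}\Big\},\\0<\epsilon_2\le\frac1\kappa\Big(\frac{A_5}{\delta_i}-\kappa-\frac{A_4}{\theta_i}\Big).\end{gathered}\tag{10}$$

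Then, with $\epsilon=\min\{\epsilon_1,\epsilon_2\}$, $M^0=V^0+\kappa\sum_i\chi_i^0$ and $C=M^0/\sigma_P$, we have for all $k\ge0$

$$\|\boldsymbol\lambda^k-\lambda^*\mathbf 1\|^2\le\frac{C}{(1+\epsilon)^k},\qquad\|x^k-x^*\|^2\le\frac{C}{\mu^2(1+\epsilon)^k}.\tag{11}$$

If every $\mathcal X_i$ equals $\mathbb R$, the required smallness depends only on $\mu$, $l$, $s$, $\sigma$ and the step sizes. Otherwise it also depends on the problem data, on $V^0$ and on $\sum_i\chi_i^0/\delta_i$.

*Proof:* See Appendix A. ∎

*Remark 1:* The statement in [1] says "for some" $\zeta_2,\zeta_3,\zeta_4,\zeta_8$, and its proof takes $\zeta_3$ and $\epsilon_1$ sufficiently small. Theorem 1 makes this quantifier explicit, and Example 2 shows that $\zeta_3$ cannot be arbitrary. Our threshold for $\zeta_3$, given in Appendix A, differs from the one implicit in [1]. The further requirement $\epsilon_1<\min\{\epsilon_{11},\epsilon_{12}\}$ printed in [1] is met by every small $\epsilon_1$. The factor $\sigma_{\max}(P)$ in the original $A_5$ equals one.

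Theorem 1 follows from a statement that involves none of the constants $\zeta_j$ or $A_j$.

*Theorem 2:* Let Assumptions 1–4 and (6) hold, and let $\theta_i\ge\delta_i/(1-\tau_i)$ for all $i$. Take $(\nu,R)$ from Lemma 1 and any $\epsilon$ with

$$0<\epsilon<\nu,\qquad\epsilon\le\gamma\beta^2s,\qquad\epsilon\le\min_i\frac{\tau_i}{1-\tau_i}.$$

Set

$$K=\frac{15}{\nu-\epsilon},\qquad E^0=V^0+K\sum_i\frac{(1-\tau_i)\chi_i^0}{\delta_i}.$$

If $K\eta_i\le\omega$ for all $i$ and $E^0\le R^2$, then (11) holds with $C=E^0/\sigma_P$.

*Proof:* See Appendix A. ∎

*Remark 2:* No rate is lost when every $\mathcal X_i$ equals $\mathbb R$. Testing the positivity conditions on the matrices $A_1,A_2$ of [1] against $\mathbf 1$ gives $\epsilon_1<\gamma\beta^2s$ and $\epsilon_1<\alpha\beta(2/l-\zeta_1)<\nu$. Also, (10) gives $\epsilon_2<\tau_i/(1-\tau_i)$. Hence every rate permitted by those conditions is attained in Theorem 2, for $\eta_i\le\omega/K$.

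### C. Parameters Independent of the Initial Point

With capacity limits, Example 1 shows that (11) cannot hold with all of $\epsilon$, $\kappa$ and the trigger parameters independent of $\boldsymbol\lambda^0$. Theorem 1 keeps the explicit constant $C$. The next result keeps the independence instead.

*Theorem 3:* Let Assumptions 1–4 and (6) hold. There are $\eta_0,\epsilon_0>0$, depending only on the problem, the graph and the step sizes, with the following property. If $\eta_i\le\eta_0$ and $\theta_i\ge\delta_i/(1-\tau_i)$ for all $i$, then every run satisfies (11) with $\epsilon=\min\{\epsilon_0,\min_i\tau_i/(1-\tau_i)\}$ and some finite $C$ that depends on the run.

*Proof:* See Appendix B. ∎

## V. Examples

Both examples use $F_i(x)=x^2/2$ and $d_i=0$, so that $\lambda^*=0$ and $b^*=0$.

### A. Dependence on the Initial Point

*Example 1:* Give all nodes the same trigger data, and let $\boldsymbol\lambda^0=\xi\mathbf 1$ with $\xi>0$. The nodes remain equal, and $\lambda_i^{k+1}=\hat\lambda_i^k-\alpha\beta g_i(\lambda_i^k)$.

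If $\mathcal X_i=[-1,1]$, then $|g_i|\le1$, so $\lambda_i^k\ge\xi-k\alpha\beta$. With all parameters fixed, $C=(N\xi^2+O(1))/\sigma_P$. Letting $\xi\to\infty$ in (11) gives $\sigma_P\le(1+\epsilon)^{-k}$ for every $k$, which is impossible.

If instead $\mathcal X_i=\mathbb R$ and $\alpha\beta<1$, induction gives $\hat\lambda_i^k\ge\lambda_i^k\ge(1-\alpha\beta)^k\xi$. A valid $\epsilon$ must therefore tend to zero with $\alpha$. The quantities $\epsilon_{11},\epsilon_{12}$ printed in [1] do not, so they are only upper limits on $\epsilon_1$ and not guaranteed rates.

### B. Smallness of the Auxiliary Constant

*Example 2:* Take $N=2$, $W_{ij}=1/2$, $\mathcal X_i=\mathbb R$, $\boldsymbol\lambda^0=(1,0)^\top$ and

$$\beta=\tau_i=1/\theta_i=10^{-3},\qquad\delta_i=1,\qquad\eta_i=0,\qquad\chi_1^0=3\beta.$$

Let $\zeta_1=\zeta_2=\zeta_3=1$, $\zeta_4=\zeta_8=2$ and $\kappa=(1-\beta)A_5$. As $\alpha$, $\gamma$, $\epsilon_1/\gamma$ and $\chi_2^0$ tend to zero, $A_4\to1$ and $A_5\to6$. Thus (9) and (10) hold for small $\epsilon_2$, and $C<1.02$.

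In the limit, (3) reads $\boldsymbol\lambda^{k+1}=(I-\beta L)\hat{\boldsymbol\lambda}^k$. By induction, node 1 is silent and node 2 broadcasts at every time $1\le k\le1000$. Indeed, both nodes have

$$|\hat\lambda_i^{k-1}-\lambda_i^k|=\tfrac\beta2\big(1-\tfrac\beta2\big)^{k-1},$$

so the left side of (5) lies in $[\beta/16,\beta/4]$. Meanwhile $\chi_2^k<\beta/16$ and $\chi_1^k\ge3\beta(1-\beta)^k-k\beta^2/4>\beta/2$. It follows that

$$\|\boldsymbol\lambda^{1000}\|^2\ge\big(1-\tfrac\beta2\big)^2+\Big(1-\big(1-\tfrac\beta2\big)^{1000}\Big)^2>1.15>C.$$

These finitely many comparisons are strict, so they persist for small positive values of the vanishing parameters. Hence (11) fails with $\zeta_3=1$.

## VI. Conclusion

The linear convergence theorem of [1] follows from a contraction estimate, a balance identity for the threshold and an energy identity for the primal-dual step. Dual strong convexity is not needed, so the argument includes capacity limits, at the price of constants that depend on the initial point.

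## Appendix A: Proof of Theorems 1 and 2

*Proof of Lemma 1:* Write $h=h(u)$. Each ratio $h_i/u_i$ with $u_i\neq0$ lies in $[0,a]$, so $\|h\|^2\le a\langle u,h\rangle$. Expanding $\|Pu-h\|_{P^{-1}}^2$ and using $P^{-1}\preceq I/\sigma_P$ gives

$$\Delta:=\|u\|_P^2-\|Pu-h\|^2\ \ge\ \Big(2-\frac a{\sigma_P}\Big)\langle u,h\rangle+\|Pu-h\|_{P^{-1}-I}^2.\tag{12}$$

In case 1, $\langle u,h\rangle\ge\frac{\alpha\beta}l\|u\|^2\ge\frac{\alpha\beta}l\|u\|_P^2$, which proves (8).

For case 2, note that $P^{-1}-I\succeq I-P=\beta(1-\gamma\beta)L$ and $\sigma_P\|u\|_L\le\|Pu-h\|_L+\|h\|_L$. Hence (12) gives

$$\langle u,h\rangle+\|h\|^2+\|u\|_L^2\lesssim\Delta.\tag{13}$$

Let $m$ be the point of $[\min_iu_i,\max_iu_i]$ nearest to zero. Connectivity gives $\|u-m\mathbf 1\|\lesssim\|u\|_L$. Monotonicity of the $g_i$ and (2) give

$$\langle u,h\rangle\ge\alpha\beta\,m\,G(\lambda^*+m)\ge\frac{\alpha\beta}l\,|m|\min\{|m|,r\}.$$

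Since $|m|\le\|u\|\lesssim R$, we conclude that $\|u\|_P^2\lesssim m^2+\|u\|_L^2\lesssim(1+R)\Delta$. ∎

*Lemma 2:* Let $\theta_i\ge\delta_i/(1-\tau_i)$, and define $\phi_i^k=(1-\tau_i)\chi_i^k/\delta_i-|e_i^k|^2$. Then $\phi_i^k\ge0$ and

$$\phi_i^{k+1}+|e_i^{k+1}|^2=(1-\tau_i)\big(\phi_i^k+\eta_ip_i^{k+1}\big).\tag{14}$$

*Proof:* Equation (4) says $\chi_i^{k+1}=\delta_i(\phi_i^k+\eta_ip_i^{k+1})$, which is (14). We have $\phi_i^0>0$. If $\phi_i^k\ge0$, then $\chi_i^{k+1}\ge0$, so $\theta_i|e_i^{k+1}|^2\le\chi_i^{k+1}$ whether or not node $i$ broadcasts. Thus $\phi_i^{k+1}\ge0$. ∎

*Lemma 3:* If $u'=w-Uv$ and $v'=v+Uu'$, then

$$\|u'\|_P^2+\omega\|u'\|_L^2+\|v'\|^2=\|w\|^2+\|v\|^2-\|Uv\|^2.\tag{15}$$

*Proof:* Subtract $\|w\|^2=\|u'\|^2+2\langle u',Uv\rangle+\|Uv\|^2$ from $\|v'\|^2=\|v\|^2+2\langle u',Uv\rangle+\|Uu'\|^2$, and use $I-U^2=P+\omega L$. ∎

*Proof of Theorem 2:* Put $\rho=1/(1+\epsilon)$ and $t=\nu-\epsilon$, so that $K=15/t$. Inequality (8) forces $\nu\le1$, so $0<t<1$. By the choice of $\epsilon$, each of the numbers

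$$\frac{1-\nu}{1-t},\qquad1-\gamma\beta^2s,\qquad\frac12,\qquad1-\tau_i$$

is at most $\rho$. Define

$$E^k=\|u^k\|_P^2+\|v^k\|^2+\frac{2K}3\|e^k\|^2+K\sum_i\phi_i^k.$$

At $k=0$ this agrees with the statement, because $e^0=0$.

Suppose $E^k\le R^2$, so that (8) applies to $u^k$. For any vector $f$, the distance from $w^k+f$ to $Pu^k-h(u^k)$ is at most $2\|e^k\|+\|f\|$. Young's inequality $(x+y)^2\le x^2/(1-t)+y^2/t$, together with $(2x+y)^2\le5(x^2+y^2)$, gives

$$\|w^k+f\|^2\le\frac{1-\nu}{1-t}\|u^k\|_P^2+\frac K3\big(\|e^k\|^2+\|f\|^2\big).$$

Since $v^k\perp\mathbf 1$, we also have $\|Uv^k\|^2\ge\gamma\beta^2s\|v^k\|^2$. Therefore

$$\|w^k+f\|^2+\|v^k\|^2-\|Uv^k\|^2\le\rho\Big(E^k-K\sum_i\phi_i^k\Big)+\frac K3\|f\|^2.\tag{16}$$

First take $f=e^{k+1}$. By (7) and (15), the left side of (16) equals $\|u^{k+1}\|_P^2+\|v^{k+1}\|^2+\omega\sum_ip_i^{k+1}$. Hence

$$E^{k+1}\le\rho E^k+\sum_i\Big[K\big(\phi_i^{k+1}+|e_i^{k+1}|^2\big)-\rho K\phi_i^k-\omega p_i^{k+1}\Big]\le\rho E^k,\tag{17}$$

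where the last step uses (14), $1-\tau_i\le\rho$ and $K\eta_i\le\omega$. By induction, $E^k\le\rho^kE^0\le R^2$ for all $k$.

Next take $f=0$. Since $\boldsymbol\lambda^{k+1}-\lambda^*\mathbf 1=w^k-Uv^k$, (15) and (16) give

$$\sigma_P\|\boldsymbol\lambda^{k+1}-\lambda^*\mathbf 1\|^2\le\rho E^k\le\rho^{k+1}E^0.$$

The case $k=0$ of (11) follows from $\|u^0\|_P^2\le E^0$. The bound on $x^k$ follows because each $x_i(\cdot)$ is $1/\mu$-Lipschitz. ∎

*Proof of Theorem 1:* The upper limit on $\beta$ in (9) is the smaller root of $1-\sigma\beta+\sigma\gamma\beta^2=0$, and it is at most $1/(2\gamma)$. Thus $\gamma\beta<1/2$ and $\sigma_P>0$. Also $a<\zeta_1\mu\sigma_P<2\sigma_P$, so (6) holds.

If every $\mathcal X_i$ equals $\mathbb R$, use case 1 of Lemma 1. Otherwise use case 2, with $R$ so large that

$$V^0+\frac{30(1+R)}{c_0}\sum_i\frac{\chi_i^0}{\delta_i}\le R^2.$$

Now let

$$\epsilon_1\le\min\{\nu/2,\ \gamma\beta^2s\},\qquad\zeta_3\le\min\{1,\omega\}\,\nu/30.$$

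By (10), $(1+\epsilon_2)\kappa<A_5/\delta_i\le\kappa/(1-\tau_i)$. So $\epsilon=\min\{\epsilon_1,\epsilon_2\}$ is admissible in Theorem 2. Since $A_5>1/\zeta_3$,

$$K\le30/\nu\le\min\{1,\omega\}\,A_5.$$

This gives $E^0\le R^2$, $K\eta_i\le\omega$ and $K(1-\tau_i)/\delta_i\le\kappa$. The last inequality gives $E^0\le M^0$, and Theorem 2 yields (11). ∎

*Remark 3 (non-unique multiplier):* Without Assumption 4, Theorems 1 and 2 hold with $\|\boldsymbol\lambda^k-\lambda^*\mathbf 1\|$ replaced by $\operatorname{dist}(\boldsymbol\lambda^k,\Lambda\mathbf 1)$. Indeed, $x^*$ and $b^*$ do not depend on $\lambda^*\in\Lambda$. At step $k$, let $\lambda^*$ be the point of $\Lambda$ nearest to the mean of $\hat{\boldsymbol\lambda}^k$. This choice minimizes $\|u^k\|_P$, so updating it can only decrease $E^k$.

Uniqueness was used only in the proof of Lemma 1, through $\operatorname{dist}(\lambda^*+m,\Lambda)=|m|$. This still holds for $u=u^k$. If $m\ne0$, all entries of $\hat{\boldsymbol\lambda}^k$ lie on one side of $\lambda^*$, so $\lambda^*$ is the endpoint of $\Lambda$ on that side.

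*Remark 4 (order of updates):* Like the proof in [1], we have used (4) as written. The pseudocode of [1] may evaluate $p_i^{k+1}$ while some stored values still date from time $k$. For any such order,

$$\sum_ip_i^{k+1}\le2\big(\|u^k\|^2+\|u^{k+1}\|^2\big)\le\frac2{\sigma_P}\big(E^k+E^{k+1}\big).$$

Lemma 2 is unchanged. Inequality (17) becomes $E^{k+1}\le\rho E^k+\vartheta(E^k+E^{k+1})$, where $\vartheta=2K\max_i\eta_i/\sigma_P\le2K\zeta_3/\sigma_P$. Apply this with $\epsilon=\min_i\{\nu/2,\gamma\beta^2s,\tau_i/(1-\tau_i)\}$. For small $\zeta_3$ and $\epsilon_1$ we have $(\rho+\vartheta)/(1-\vartheta)\le1/(1+\epsilon_1)$. Theorem 1 therefore holds for every such order, with thresholds that also depend on the $\tau_i$.

## Appendix B: Proof of Theorem 3

Take $R=1$, $\nu=c_0/2$, $\epsilon_0=\min\{\nu/2,\gamma\beta^2s\}$ and $\eta_0\le\omega\nu/30$. The induction in the proof of Theorem 2 can start at any time with $E^k\le1$. It therefore suffices to show that $E^k\to0$.

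*1) The errors and the disagreement vanish.* Set $q^k=u^{k+1}-u^k-\bar e^{k+1}\mathbf 1$ and $y^k=Uu^{k+1}$. Subtracting consecutive steps of (7) gives

$$q^{k+1}=(P-D)q^k+(f'-Df)-Uy^k,\qquad y^{k+1}=y^k+Uq^{k+1}.$$

Here $D$ is a diagonal matrix of difference quotients of $h$, so $0\preceq D\preceq aI$, and

$$f=e^k-e_\perp^{k+1},\qquad f'=e_\perp^{k+2}-e_\perp^{k+1}.$$

The derivation of (13) used only $\|h\|^2\le a\langle u,h\rangle$. Applied to the pair $(q^k,Dq^k)$, it gives

$$\|Dq^k\|^2+\|q^k\|_L^2\lesssim\|q^k\|_P^2-\|(P-D)q^k\|^2.$$

The cross term is

$$\langle(P-D)q^k,f'-Df\rangle=\langle q^k_\perp,f'\rangle-\langle Dq^k,f\rangle-\langle(I-P+D)q^k,f'-Df\rangle,$$

and its modulus is $\lesssim(\|Dq^k\|+\|q^k\|_L)(\|f\|+\|f'\|)$. Young's inequality and Lemma 3 now give

$$\|q^{k+1}\|_P^2+\|y^{k+1}\|^2+\|Uy^k\|^2-\|q^k\|_P^2-\|y^k\|^2\lesssim\|e^k\|^2+\|e^{k+1}\|^2+\|e^{k+2}\|^2.$$

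Sum over $0\le k\le n-2$ and keep the final term $\|y^{n-1}\|^2$. Since $\|y^k\|^2=\gamma\beta^2\|u^{k+1}\|_L^2$ and $\|Uy^k\|^2\ge\gamma\beta^2s\|y^k\|^2$, we obtain

$$\sum_{k=1}^n\|u^k\|_L^2\le C_0+C_1\sum_{k=1}^n\|e^k\|^2.$$

Neither constant depends on $n$, and $C_1$ depends only on the problem, the graph and the step sizes. Summing (14) gives

$$\sum_{k=1}^n\|e^k\|^2\le\sum_i\phi_i^0+\eta_0\sum_{k=1}^n\|u^k\|_L^2.$$

Require also $\eta_0C_1<1$. Then both series converge, so $e^k\to0$ and $u_\perp^k\to0$. By (14), $\phi_i^k\to0$.

*2) The mean converges.* Let $r_k=\sqrt N\,|\bar u^k|$. Take means in (7), use part 1, and apply case 2 of Lemma 1 to $\bar u^k\mathbf 1$ with $R=r_k$. This gives

$$r_{k+1}\le r_k-\frac{c_0r_k}{2(1+r_k)}+o(1).$$

Fix $\varepsilon>0$. For large $k$, the sequence drops by a fixed amount whenever $r_k\ge\varepsilon$, and $r_{k+1}\le2\varepsilon$ whenever $r_k<\varepsilon$. Hence $r_k\to0$, and so $u^k\to0$. Then (7) gives $Uv^k\to0$, and $v^k\to0$ because $v^k\perp\mathbf 1$. Therefore $E^k\to0$. ∎
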